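# The Limits of the Kernel Condition for Mixed Equilibrium Problems: Counterexamples and a Finite-Length Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid algorithm of Yao, Liou, and Yao uses a kernel pair $(\eta,K)$ whose constants satisfy $\sigma\ge\lambda\nu$. We ask what survives without this condition. On a compact convex set with interior in $\mathbb R^d$, $d\ge2$, the algorithm converges to a solution for all data only if the pair is Euclidean. On such a set, the iteration of the auxiliary problem alone converges for all monotone problems exactly when $\eta(y,x)=y-x$. For convex minimization on a compact convex subset of $\mathbb R^d$, however, this iteration converges with finite length for every kernel pair. Finite dimension is essential: we construct minimization problems on compact subsets of a Hilbert space, with $\lambda\nu/\sigma$ arbitrarily close to $1$, whose iterates have a whole segment of cluster points. The positive result rests on a length bound in $\mathbb R^d$ for proximal steps with a strongly monotone Lipschitz kernel that need not be a gradient.

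## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed, and convex. Given $\varphi:C\to\mathbb R$ and $\Theta:C\times C\to\mathbb R$ with $\Theta(u,u)=0$, the mixed equilibrium problem asks for $x^*\in C$ with
$$\Theta(x^*,y)+\varphi(y)-\varphi(x^*)\ge0\quad\forall y\in C.\tag{1.1}$$
We write $\Omega$ for its solution set. For $\Theta\equiv0$, this is the problem of minimizing $\varphi$.

Ceng and Yao [2] approached (1.1) through an auxiliary problem. Given $\eta:C\times C\to H$, a differentiable function $K$, and $r>0$, let $S_rx$ be the point $y\in C$ such that
$$\Theta(y,z)+\varphi(z)-\varphi(y)+\frac1r\langle K'(y)-K'(x),\eta(z,y)\rangle\ge0\quad\forall z\in C.\tag{1.2}$$
Yao, Liou, and Yao [1] combined $S_r$ with infinitely many nonexpansive mappings and a variational inequality. They proved strong convergence when $S_r$ is firmly nonexpansive and $\sigma\ge\lambda\nu$. Here $\lambda$ and $\nu$ are Lipschitz constants of $\eta$ and $K'$, and $\sigma$ is the modulus of $\eta$-strong convexity of $K$.

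Some larger ratios $\lambda\nu/\sigma$ are known to be harmless. If $\eta(y,x)=y-x$, then $x_{n+1}=S_rx_n$ is the Bregman proximal point method [4]. Ansari and Yao [3] treated mappings with $\eta(x,y)=\eta(x,z)+\eta(z,y)$. This identity is not assumed in [1, 2], and without it the step (1.2) behaves like a proximal step with a nonsymmetric metric. The warped resolvent methods of Bùi and Combettes [5] and Giselsson [6] allow such steps, but follow them by a correcting projection.

For convex minimization in $\mathbb R^d$, bounded Euclidean descent curves and proximal sequences have finite length [7, 8]. The proofs use self-contractedness, and extend to Riemannian metrics [9] and arbitrary norms [10]. A weaker cone condition already allows bounded curves of infinite length in $\mathbb R^3$ [11]. Several other classical methods fail to converge on smooth convex functions [12].

In this paper we obtain the following results. In (a) and (b), $C\subset\mathbb R^d$ is compact with nonempty interior and $d\ge2$.

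(a) The conclusion of [1] fails for every non-Euclidean kernel pair (Theorem 3.3).

(b) The iteration $x_{n+1}=S_rx_n$ converges for all monotone problems if and only if $\eta(y,x)=y-x$ (Theorem 3.4).

(c) If $\Theta\equiv0$ and $C\subset\mathbb R^d$ is compact, this iteration converges with finite length, whatever the ratio $\lambda\nu/\sigma$ (Theorem 4.4).

(d) On compact subsets of a Hilbert space, convergence in (c) fails for ratios arbitrarily close to $1$ (Theorem 4.5).

The main results are (c) and (d). We know of no earlier theorem giving convergence of uncorrected nonsymmetric proximal steps for general convex functions, and our argument needs no decreasing distance to the solutions. It also applies to cyclic block proximal gradient steps with a convex $C^2$ smooth part and bounded sublevel sets (Corollary 4.8).

## 2. Preliminaries

From now on $C$ is compact and $\varphi$ is convex and lower semicontinuous. As in [1], we assume:

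- (H1) $\Theta(x,y)+\Theta(y,x)\le0$;
- (H2) $\Theta(\cdot,y)$ is concave and upper semicontinuous;
- (H3) $\Theta(x,\cdot)$ is convex.

We call $(\eta,K)$ a *kernel pair* if there are $\lambda,\nu,\sigma>0$ such that, for all $x,y\in C$:

- (K1) $\eta$ is continuous and affine in its first variable, $\eta(x,y)=-\eta(y,x)$, and $\|\eta(x,y)\|\le\lambda\|x-y\|$;
- (K2) $K$ is Fréchet differentiable on $C$, $K'$ is $\nu$-Lipschitz, and
$$K(y)-K(x)-\langle K'(x),\eta(y,x)\rangle\ge\frac\sigma2\|y-x\|^2.$$

Compactness makes the weak continuity and coercivity assumptions of [1, Theorem 3.5] automatic. We have therefore removed only the condition $\sigma\ge\lambda\nu$ and the firm nonexpansiveness of $S_r$.

Adding (K2) to the same inequality with $x$ and $y$ exchanged gives
$$\langle K'(y)-K'(x),\eta(y,x)\rangle\ge\sigma\|y-x\|^2.\tag{2.1}$$
A pair is *Euclidean* if $\eta(y,x)=y-x$ and $K(x)-\frac c2\|x\|^2$ is affine on $C$ for some $c>0$.

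**Lemma 2.1.** *The set $\Omega$ is nonempty, $S_r$ is well defined and single-valued, and $S_r$ fixes each point of $\Omega$. If $x_n\to q$ and $S_rx_n\to q$, then $q\in\Omega$. For $q\in\Omega$ and $y=S_rx$,*
$$\langle K'(y)-K'(x),\eta(q,y)\rangle\ge0,\qquad\|y-q\|\le\frac{\lambda\nu}\sigma\|x-q\|.\tag{2.2}$$

*Proof.* Fan's inequality [13] says that a function $F(y,z)$ on $C\times C$ that is upper semicontinuous in $y$, convex in $z$, and zero on the diagonal satisfies $F(y,\cdot)\ge0$ for some $y$. This solves (1.1) and (1.2). Uniqueness in (1.2) follows from (H1) and (2.1), and points of $\Omega$ are then clearly fixed. The statement about limits follows from upper semicontinuity.

Taking $z=q$ in (1.2) and using (H1) gives the first inequality of (2.2). With (2.1), it yields $\sigma\|y-q\|^2\le\langle K'(x)-K'(q),\eta(y,q)\rangle$, which gives the second. ∎

Now let $H=\mathbb R^d$. Since $\eta$ is affine in each variable, $\eta(z,y)=N_y(z-y)$, where $N_y$ is linear on $\operatorname{span}(C-C)$ and depends affinely on $y$. Skew-symmetry gives $N_x(y-x)=N_y(y-x)$. Put
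$$g(x,y)=N_y^{\mathsf T}\big(K'(y)-K'(x)\big).$$
The last term of (1.2) is $\frac1r\langle g(x,y),z-y\rangle$, and (2.1) reads
$$\langle g(x,y),y-x\rangle\ge\sigma\|y-x\|^2.\tag{2.3}$$

Call $p\in\operatorname{int}C$ *regular* if $K'$ is differentiable at $p$. By Rademacher's theorem, almost every interior point is regular. At a regular point put $Q=K''(p)$ and $B=N_p^{\mathsf T}Q$, so that
$$g(x,y)=B(y-x)+o(\|x-p\|+\|y-p\|).\tag{2.4}$$

**Lemma 2.2.** *Let $C\subset\mathbb R^d$ have nonempty interior, with $d\ge2$.*

*(i) At each regular point, $Q$ is the symmetric part of $B$, and $Q\ge\sigma I$.*

*(ii) If $\eta(y,x)\not\equiv y-x$, then $B$ is nonsymmetric at some regular point.*

*(iii) If the pair is not Euclidean, then $B$ is not a multiple of $I$ at some regular point.*

*(iv) The constants can be chosen with $\sigma\ge\lambda\nu$ if and only if the pair is Euclidean.*

*Proof.* (i) Let $y\to x$ along $\pm h$ in (K2). This gives $\langle K'(x),(N_x-I)h\rangle=0$ on $\operatorname{int}C$. Differentiating at $p$ in the direction $k$, we obtain
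$$\langle(B-Q)k,h\rangle=-\langle K'(p),(N_{p+k}-N_p)h\rangle.$$
The right side vanishes for $h=k$, so $B-Q$ is skew. The bound on $Q$ follows from (2.3) and (2.4).

(ii) The affine mapping $x\mapsto N_x-I$ is not identically zero, so it is nonzero at some regular $p$. There $B-Q=(N_p-I)^{\mathsf T}Q\ne0$.

(iii) By (ii), we may suppose that $\eta(y,x)=y-x$ and $K''=c(x)I$ almost everywhere. For $i\ne j$, we have $\partial_jc=\partial_i(\partial_i\partial_jK)=0$ in the sense of distributions. Hence $c$ is constant and the pair is Euclidean.

(iv) If $\sigma\ge\lambda\nu$, then $\|B\|\le\sigma$ and $\langle Bh,h\rangle\ge\sigma\|h\|^2$. Thus $B=\sigma I$ at every regular point, and (iii) applies. The converse is immediate. ∎

## 3. Iterative algorithms and counterexamples

Let $T_1,T_2,\dots$ be nonexpansive self-mappings of $C$, and let $0<\xi_k\le b<1$. Define
$$U_{n,n+1}=I,\qquad U_{n,k}=\xi_kT_kU_{n,k+1}+(1-\xi_k)I,\qquad W_n=U_{n,1}.$$
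Let $A:C\to H$ be $\beta$-inverse-strongly monotone and let $f:C\to C$ be a contraction. Put $\Gamma=\bigcap_kF(T_k)\cap VI(C,A)\cap\Omega$, where $F(T_k)$ is the fixed-point set of $T_k$ and $VI(C,A)$ is the solution set of the variational inequality for $A$.

**Algorithm 3.1** (the hybrid algorithm of [1]). From $x_1\in C$, compute
$$z_n=S_rx_n,\qquad y_n=P_C(z_n-\lambda_nAz_n),$$
$$x_{n+1}=\alpha_nf(W_nx_n)+\beta_nx_n+\gamma_nW_nP_C(y_n-\lambda_nAy_n).$$
The parameters are *admissible* if:

- $\alpha_n,\beta_n,\gamma_n\in(0,1)$ have sum $1$;
- $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $0<\liminf\beta_n\le\limsup\beta_n<1$;
- $\lambda_n$ stays in a compact subset of $(0,2\beta)$, and $\lambda_{n+1}-\lambda_n\to0$.

**Algorithm 3.2** (the auxiliary iteration). From $x_1\in C$, compute $x_{n+1}=S_rx_n$.

For a Euclidean pair, $S_r$ is the usual firmly nonexpansive resolvent. By [1, Theorem 3.5], Algorithm 3.1 then converges to a point of $\Gamma$ whenever $\Gamma\neq\emptyset$ and the parameters are admissible. No other pair has this property.

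**Theorem 3.3.** *Let $C\subset\mathbb R^d$, $d\ge2$, be compact and convex with nonempty interior, and let the kernel pair be non-Euclidean. Fix $r$ and $(\xi_k)$. There are data with $\Theta\equiv0$, $A\equiv0$, and $\Gamma\ne\emptyset$, and a point $x_1\notin\Omega$, for which Algorithm 3.1 stays at $x_1$ for all admissible parameters.*

*Proof.* By Lemma 2.2, there are a regular point $p$ and a unit vector $h$ such that $Bh$ is not parallel to $h$. For small $s>0$, put
$$x_1=p-sh,\qquad v=p-\frac s{\xi_1}h,\qquad a=g(x_1,p)=sBh+o(s).$$
Let $\varphi(z)=\frac1r\max\{0,\langle a,p-z\rangle\}$. Then $S_rx_1=p$ and $\Omega=\{z\in C:\langle a,z-p\rangle\ge0\}$. By (2.3), $x_1\notin\Omega$.

Let every $T_k$ be the projection onto $C'=\{z\in C:\langle h,z-v\rangle\le0\}$. It maps the segment $[p,v]$ to $v$, so $W_np=\xi_1v+(1-\xi_1)p=x_1$. With $f\equiv x_1$, the algorithm is stationary.

Finally, choose $w$ with $p+w\in C$ and $\langle h,w\rangle<0<\langle Bh,w\rangle$. For small $s$, the point $p+w$ belongs to $C'\cap\Omega=\Gamma$. ∎

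Next we remove the mappings $T_k$.

**Theorem 3.4.** *Let $C$ be as in Theorem 3.3, and fix a kernel pair and $r>0$.*

*(i) If $\eta(y,x)\equiv y-x$, then Algorithm 3.2 converges to a point of $\Omega$ for all $\Theta$, $\varphi$, and $x_1$.*

*(ii) Otherwise there are a skew-symmetric biaffine $\Theta$, a Lipschitz convex $\varphi$ with $\Omega=\{p\}$, and a point $x_1$ for which Algorithm 3.2 does not converge. Neither does Algorithm 3.1, with $T_k=I$, $A\equiv0$, $f\equiv p$, and any admissible parameters.*

*Proof.* Part (i) is the standard Bregman argument [4]. Put $D_K(q,x)=K(q)-K(x)-\langle K'(x),q-x\rangle$. By (2.2),
$$D_K(q,x_{n+1})+D_K(x_{n+1},x_n)\le D_K(q,x_n)\quad\forall q\in\Omega.$$
Thus the steps tend to zero, and a cluster point $q$ lies in $\Omega$. For this $q$, $D_K(q,x_n)$ decreases to zero.

We prove (ii) in three steps.

*Step 1 (the problem).* Choose a regular point $p$ where $B$ is nonsymmetric. Choose a two-dimensional subspace $E$ such that $Z=P_E(B-Q)P_E\ne0$. Put
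$$\Theta(y,z)=-\frac1r\langle Z(y-p),z-p\rangle,\qquad\varphi(z)=R\operatorname{dist}(z,p+E).$$

We claim that $S_r$ takes values in $p+E$ if $R$ is large. Let $C$ contain the closed ball of radius $\varrho$ about $p$. Suppose that $y=S_rx$ and that the component $y^\perp$ of $y-p$ orthogonal to $E$ has norm $e>0$. The point
$$z=\frac{\varrho y+e(p-\varrho y^\perp/e)}{\varrho+e}$$
lies in $C\cap(p+E)$, and $\|z-y\|\le e\operatorname{diam}(C)/\varrho$. Then (1.2) bounds $R$ by a constant independent of $x$ and $R$. This proves the claim.

In particular, $\Omega\subset p+E$. Testing (1.1) at $q\in\Omega$ with the point $p+\varepsilon Z(q-p)$ gives $q=p$.

*Step 2 (the solution repels).* Let $x\in p+E$ be near $p$. By (2.2), $y=S_rx$ is also near $p$, so (1.2) gives $P_Eg(x,y)=Z(y-p)$. Write $Q_E$ for the compression of $Q$ to $E$. By (2.4),
$$S_rx-p=(I+Q_E^{-1}Z)(x-p)+o(\|x-p\|).$$
In the norm $\|h\|_Q=\langle Qh,h\rangle^{1/2}$ on $E$, the mapping $Q_E^{-1}Z$ is a rotation by a right angle multiplied by some $\mu>0$.

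Take $x_1\in C\cap(p+E)$ with $x_1\neq p$. Both algorithms have the form
$$x_{n+1}-p=\beta_n(x_n-p)+\gamma_n(S_rx_n-p),$$
with $\beta_n\ge0$, $\beta_n+\gamma_n\to1$, and $\liminf\gamma_n>0$. If $(x_n)$ converges, then $S_rx_n-x_n\to0$, so the limit is $p$. In that case
$$\|x_{n+1}-p\|_Q^2=\big(1+\gamma_n^2\mu^2+o(1)\big)\|x_n-p\|_Q^2,$$
which is impossible unless some $x_n$ equals $p$.

*Step 3 (the solution is never reached).* Suppose that $x=x_n\ne p$ and $x_{n+1}=p$. Then $y=S_rx$ satisfies $y-p=-\tau(x-p)$ for some $\tau\ge0$.

If $\tau>0$, then $\eta(p,y)=\frac\tau{1+\tau}\eta(x,y)$, and (2.2) contradicts (2.1). If $\tau=0$, then $y=p$ and $P_Eg(x,p)=0$, contradicting (2.3). ∎

**Remark 3.5.** On the unit ball of $\mathbb R^3$, take $K(x)=\|x\|^2/2$ and $\eta(y,x)=y-x+t\,y\times x$ with $t\neq0$. Then $\sigma=\nu=1$ and $\lambda=\sqrt{1+t^2}$. So Theorem 3.4(ii) applies to ratios arbitrarily close to $1$.

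## 4. Finite length and convergence theorems for convex minimization

For $\kappa\ge1$, a *$\kappa$-chain* is a finite sequence $(x_n,u_n)_{n=0}^N$ in $\mathbb R^d\times\mathbb R^d$ such that, for all $m,n$,
$$\langle u_m-u_n,x_m-x_n\rangle\ge\|x_m-x_n\|^2,\qquad\|u_m-u_n\|\le\kappa\|x_m-x_n\|.\tag{4.1}$$
Put $v_n=u_{n+1}-u_n$. The *length* of the chain is $\ell=\sum\|v_n\|$, and its *diameter* is $D=\operatorname{diam}\{x_n\}$. Since $\|x_{n+1}-x_n\|\le\|v_n\|$, we have $D\le\ell$. We write $[a,b]$ for the subchain with indices $a,\dots,b$.

A point $y$ is *$\delta$-ahead* of the chain if, for every step $n$,
$$\langle v_n,y-x_n\rangle\ge\|x_{n+1}-x_n\|^2-\delta\|v_n\|\|y-x_n\|.\tag{4.2}$$
The chain is *$\delta$-forward* if (4.2) holds with $y=x_m$ whenever $m>n$.

**Lemma 4.1.** *Given $d,\kappa,M$, there is $c\in(0,1)$ with the following property. If a $\kappa$-chain satisfies $D\ge\rho>0$ and $\ell\le M\rho$, then one of its points $x_j$ is at distance greater than $c\rho$ from every point that is $c$-ahead of the chain.*

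We call such an $x_j$ a *marked point*.

*Proof.* Otherwise there are counterexamples with $c_i\to0$. Normalize them so that $\rho=1$ and $x_0=u_0=0$. With $\varepsilon_i=(M+2)c_i$, the $i$th chain satisfies
$$\langle v_n,x_j-x_n\rangle\ge\|x_{n+1}-x_n\|^2-\varepsilon_i\|v_n\|\quad\text{for all }j,n.$$
Taking $j=n$ shows that $\|x_{n+1}-x_n\|\le\kappa\varepsilon_i$.

Delete null steps and interpolate linearly on $[0,M]$, giving step $n$ an interval of length $M\|v_n\|/\ell$. We obtain $1$-Lipschitz curves $x^i,u^i$, with mesh tending to zero, such that
$$\langle(u^i)'(s),x^i(t)-x^i(s)\rangle\ge-(1+\kappa)\varepsilon_i$$
for almost every $s$ and all $t$.

Along a subsequence, the curves converge uniformly to $x,u$, and $(u^i)'\to u'$ weak-star in $L^\infty$. Hence $\langle u'(s),x(t)-x(s)\rangle\ge0$ for almost every $s$, first for rational $t$ and then for all $t$. The left side is minimal at $t=s$, so $\langle u',x'\rangle=0$ almost everywhere.

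But (4.1) passes to the limit and gives $\|x'\|^2\le\langle u',x'\rangle$. Thus $x$ is constant, although its range has diameter at least $1$. ∎

We now prove the length bound. Induction over directions is also used, for self-contracted curves, in [10].

**Theorem 4.2.** *Given $d$ and $\kappa$, there are $\delta_0,L,L'>0$ such that:*

*(i) every $\delta_0$-forward $\kappa$-chain in $\mathbb R^d$ satisfies $\ell\le LD$;*

*(ii) every $0$-forward $\kappa$-chain in $\mathbb R^d$ satisfies $\ell\le L'\|x_N-x_0\|$.*

*Proof.* Put $\theta=1/(\kappa+2)$. We prove the following statement by downward induction on $k=d,\dots,0$. The case $k=0$ is (i).

> $(\mathrm S_k)$ There are $\varepsilon_k\in(0,1]$ and $L_k$ such that $\ell\le L_kD$ for every $\varepsilon_k$-forward $\kappa$-chain admitting unit vectors $e_1,\dots,e_k$ with
> $$\|e_1\wedge\dots\wedge e_k\|\ge\theta^k,\qquad\langle v_n,e_i\rangle\ge-\varepsilon_k\|v_n\|\quad\text{for all }n,i.$$

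Consider such a chain, with a tolerance $\varepsilon=\varepsilon_k$ still to be chosen.

*Step 1 (motion in the given directions).* Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{e_i\}$. Put $\Pi^\perp=I-\Pi$ and $\tau_n=\sum_{j<n}\|\Pi v_j\|$.

The basis dual to $(e_i)$ has norms at most $\theta^{-k}$. Moreover, $|\langle v_n,e_i\rangle|\le\langle v_n,e_i\rangle+2\varepsilon\|v_n\|$. Summing over $n$ and $i$ gives
$$\tau_N\le k\theta^{-k}(\kappa D+2\varepsilon\ell).\tag{4.3}$$
For $k=d$ we have $\tau_N=\ell$, so $(\mathrm S_d)$ holds with $\varepsilon_d=\theta^d/(4d)$.

Now let $k<d$ and assume $(\mathrm S_{k+1})$. Splitting the inner product in (4.1) by $\Pi$ and $\Pi^\perp$, we get
$$\|x_m-x_n\|\le\tau_m-\tau_n+\kappa\|\Pi^\perp(x_m-x_n)\|\quad(m\ge n).\tag{4.4}$$

*Step 2 (a transversal width).* Define
$$w_n=\max_{n\le l\le m\le N}\big\{\|\Pi^\perp(x_m-x_l)\|-(\tau_m-\tau_n)\big\}\in[0,D],\qquad t_n=2\tau_n-w_n.$$
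The sequence $\tau_n-w_n$ is nondecreasing, being a minimum over a shrinking set of pairs. Hence, for $m\ge n$,
$$t_m-t_n\ge\tau_m-\tau_n,\qquad t_m-t_n\ge w_n-w_m,\qquad t_N-t_0\le2\tau_N+D.\tag{4.5}$$
Together with (4.4), this gives
$$\|x_m-x_n\|\le\kappa w_n+2\kappa(t_m-t_n).\tag{4.6}$$

If $w_n>0$, then some $m>n$ satisfies
$$\|x_m-x_n\|\ge w_n/2,\qquad\|\Pi^\perp(x_m-x_n)\|\ge\theta\|x_m-x_n\|.\tag{4.7}$$
Indeed, take a maximizing pair $l\le l'$ and put $G=\|\Pi^\perp(x_{l'}-x_l)\|=w_n+\tau_{l'}-\tau_n$. One of the indices $m\in\{l,l'\}$ has $\|\Pi^\perp(x_m-x_n)\|\ge G/2$. Since $\tau_m-\tau_n\le G$, (4.7) follows from (4.4).

*Step 3 (small balls).* Given $a<N$, let $b$ be the first index after $a$ with $t_b-t_a\ge w_a/2$. If there is none, let $b=N$. By (4.5) and (4.6),
$$w_n\ge w_a/2,\qquad\|x_n-x_a\|\le2\kappa w_a\quad(a\le n<b).\tag{4.8}$$
Suppose that $w_a>0$. Put $\rho=\varepsilon_{k+1}w_a/16$, and require $\varepsilon\le\varepsilon_{k+1}/4$.

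Let $[n,n']\subset[a,b-1]$ stay within distance $\rho$ of $x_n$. Choose $m$ as in (4.7). Since $\|x_m-x_n\|\ge w_a/4>\rho$, we have $m>n'$. For $n\le j<n'$, (4.2) gives
$$\langle v_j,x_m-x_n\rangle\ge-\|v_j\|\big(\varepsilon\|x_m-x_j\|+\rho\big)\ge-\varepsilon_{k+1}\|v_j\|\|x_m-x_n\|.$$
Thus $(\mathrm S_{k+1})$ applies to $[n,n']$ with $e_{k+1}=(x_m-x_n)/\|x_m-x_n\|$. This subchain therefore has length at most $2L_{k+1}\rho$.

*Step 4 (counting the balls).* Cut $[a,b-1]$ into consecutive pieces, each ending at the first point farther than $\rho$ from its starting point. A completed piece has diameter at least $\rho$. By Step 3 and (4.8), its length is at most
$$2L_{k+1}\rho+4\kappa^2w_a=M\rho,\qquad M=2L_{k+1}+64\kappa^2/\varepsilon_{k+1}.$$

Take $c=c(d,\kappa,M)$ from Lemma 4.1, and require $\varepsilon\le c$. Every point of a later piece is then $c$-ahead of each earlier piece. Hence marked points of distinct completed pieces are more than $c\rho$ apart.

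These points lie in a ball of radius $2\kappa w_a$, so there are at most $(1+4\kappa w_a/(c\rho))^d$ of them. The ratio $w_a/\rho$ is fixed, so $[a,b-1]$ has length at most a constant times $w_a$.

The remaining step satisfies $\|v_{b-1}\|\le3\kappa^2(w_a+t_b-t_a)$, by (4.6) and (4.8). Consequently,
$$\text{length of }[a,b]\le M'(w_a+t_b-t_a),\tag{4.9}$$
where $M'$ depends only on $d,\kappa,\varepsilon_{k+1},L_{k+1}$. This also holds if $w_a=0$, because then $b=a+1$.

*Step 5 (summation).* Starting at $a=0$, divide the chain into consecutive intervals $[a,b]$ as in Step 3. All but the last satisfy $w_a\le2(t_b-t_a)$, and the last satisfies $w_a\le D$. By (4.9), (4.5), and (4.3),
$$\ell\le M'(4D+6\tau_N)\le M'\big(4D+6k\theta^{-k}(\kappa D+2\varepsilon\ell)\big).$$
Require also that $12M'k\theta^{-k}\varepsilon\le1/2$. The term containing $\ell$ can then be absorbed. This proves $(\mathrm S_k)$, and hence (i).

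*Step 6 (proof of (ii)).* Put $p=x_N$ and $R=\max_n\|x_n-p\|$. For $\|x_0-p\|<\rho\le R/2$, let $b$ be the first index with $\|x_b-p\|\ge2\rho$. Inequality (4.2), with $y=p$, gives $\|x_b-x_{b-1}\|\le2\kappa\rho$.

Thus $[0,b]$ lies within $4\kappa\rho$ of $p$ and has diameter at least $\rho$. By (i), its length is at most $8\kappa L\rho$. Put $c=c(d,\kappa,8\kappa L)$, and let $z(\rho)$ be a marked point of $[0,b]$. Since $p$ is $0$-ahead of this subchain,
$$c\rho<\|z(\rho)-p\|\le4\kappa\rho.$$

Let $\rho'\le R/2$ satisfy $\rho'\ge(4\kappa/c)\rho$. Then $z(\rho')$ occurs after index $b$ and is farther from $p$ than $z(\rho)$ is. The points that are $0$-ahead of $[0,b]$ form a convex set, which therefore contains $[p,z(\rho')]$.

The point $z(\rho)$ is more than $c\rho$ from this segment. So the unit vectors from $p$ towards $z(\rho)$ and $z(\rho')$ are more than $c/(4\kappa)$ apart.

The number of unit vectors with this separation is bounded in terms of $d$ and $\kappa$. Hence so is the number of terms in a geometric progression of ratio $4\kappa/c$ between $\|x_0-p\|$ and $R/2$. It follows that $R$ is at most a constant times $\|x_0-p\|$. Now (i) gives (ii). ∎

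The tolerance $\delta_0$ allows the kernel to vary from place to place.

**Lemma 4.3.** *Let $(x_n)$ be bounded in $\mathbb R^d$, with $x_{n+1}-x_n\to0$. Let $g_n\in\mathbb R^d$ and $0<\sigma_0\le\Lambda$. Assume:*

*(a) $\langle g_n,x_m-x_n\rangle\ge\sigma_0\|x_{n+1}-x_n\|^2$ whenever $m>n$;*

*(b) for each $\varepsilon>0$ there is $\rho>0$ with the following property. For every term $a$ of the sequence, there is a $\sigma_0$-strongly monotone, $\Lambda$-Lipschitz mapping $G_a$, defined on the terms within $2\rho$ of $a$, such that*
$$\|g_n-(G_a(x_{n+1})-G_a(x_n))\|\le\varepsilon\|x_{n+1}-x_n\|$$
*whenever $x_n$ and $x_{n+1}$ are both within $2\rho$ of $a$.*

*Then $\sum\|x_{n+1}-x_n\|<\infty$.*

*Proof.* Put $\kappa=\Lambda/\sigma_0$, $c=c(d,\kappa,4L)$, and $\delta=\min\{\delta_0,c\}$. Apply (b) with $\varepsilon=\sigma_0\delta$. Discard finitely many terms so that all steps are at most $\rho$, and cut the sequence into pieces as in Step 4.

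A piece starting at $a$ lies within $2\rho$ of $a$. With $u_n=G_a(x_n)/\sigma_0$, it is a $\delta$-forward $\kappa$-chain, and all later terms are $\delta$-ahead of it. By Theorem 4.2, its length is at most $4L\rho$.

Marked points of distinct completed pieces are more than $c\rho$ apart, so only finitely many pieces are completed. Every finite part of the last piece has length at most $4L\rho$. ∎

**Theorem 4.4.** *Let $C\subset\mathbb R^d$ be compact and convex, let $(\eta,K)$ be any kernel pair, and let $\Theta\equiv0$. For every lower semicontinuous convex $\varphi:C\to\mathbb R$, every $r>0$, and every starting point, Algorithm 3.2 satisfies*
$$\sum_n\|x_{n+1}-x_n\|<\infty,$$
*and its limit minimizes $\varphi$ on $C$.*

*Proof.* Put $g_n=g(x_n,x_{n+1})$. Taking $z=x_n$ in (1.2) and using (2.3), we get
$$\varphi(x_{n+1})\le\varphi(x_n)-\frac\sigma r\|x_{n+1}-x_n\|^2.$$
So the values decrease and the steps tend to zero. For $m>n$, taking $z=x_m$ gives $\langle g_n,x_m-x_{n+1}\rangle\ge0$. Adding (2.3) yields condition (a) of Lemma 4.3, with $\sigma_0=\sigma/2$.

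Let $G_a=N_a^{\mathsf T}K'$, and let $\mu$ be a Lipschitz constant of $y\mapsto N_y$. For $x,y\in C$ within $2\rho$ of $a$,
$$\|g(x,y)-(G_a(y)-G_a(x))\|\le2\mu\nu\rho\|y-x\|.$$
For small $\rho$, (2.3) shows that $G_a$ is $\sigma/2$-strongly monotone there. Its Lipschitz constant is at most $\nu\max_{a\in C}\|N_a\|$. Thus (b) holds and the length is finite. By Lemma 2.1, the limit belongs to $\Omega$. ∎

We now show that compactness cannot replace finite dimension. Steering iterates along a slowly turning curve is an idea familiar from Hundal's example [14], and prescribing an orbit by convex interpolation is the method of [12]. Here the skew part of the kernel is what makes the iterates fail to converge even weakly.

**Theorem 4.5.** *For every $\kappa>1$ and $r>0$, there are a compact convex subset $C$ of a separable Hilbert space, a kernel pair with $K(x)=\|x\|^2/2$ and $\lambda\nu/\sigma\le\kappa$, a Lipschitz convex function $\varphi$, and a starting point with the following property. For $\Theta\equiv0$, the cluster points of Algorithm 3.2 form a segment of length $2$.*

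*Proof.* Fix $t\in(0,1]$ with $1+2t^2\le\kappa^2$. Regard $H_0=L^2((0,\infty),e^{-w}dw;\mathbb C)$ as a real Hilbert space. On $H_1=H_0\oplus\mathbb R$, define $J(h,\zeta)=(ih,0)$ and $B=I+tJ$. Then $J$ is skew and $\|B\|\le2$. Write $\chi(u)=\min\{u,1\}$.

*Step 1 (a curve).* Define $X(s)\in H_0$ by $X(s)(w)=e^{isw}$. Then $\|X\|=1$, $\|X'\|=\sqrt2$, and $\|X''\|=\sqrt{24}$.

Direct integration gives $\langle BX'(s),-X(s)\rangle=t$. For $u\ge0$, it also gives
$$\langle BX'(s),X(s+u)-X(s)\rangle=\frac{2u}{(1+u^2)^2}+t\Big(1-\frac{1-u^2}{(1+u^2)^2}\Big)\ge\frac t2\chi(u).$$
Taking convex combinations, we obtain
$$\langle BX'(s),qX(s+u)-X(s)\rangle\ge\frac t2\chi(u)\quad(0\le q\le1).\tag{4.10}$$

Put $Y(s)=s^{-1/2}X(s)$. For $s\ge1$,
$$\|Y'(s)\|\le2s^{-1/2},\quad\|Y''(s)\|\le8s^{-1/2},\quad\|Y(s+u)-Y(s)\|\le2s^{-1/2}\chi(u).$$
Apply (4.10) with $q=(s/(s+u))^{1/2}$. For $s\ge16/t$, we get
$$\langle BY'(s),Y(s+u)-Y(s)\rangle\ge\Big(\frac t2-\frac2s\Big)\frac{\chi(u)}s\ge\frac{3t}8\,\frac{\chi(u)}s.\tag{4.11}$$

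*Step 2 (a polygon with a slow oscillation).* Put $\delta=t/192$, $\varepsilon=t/32$, and $s_k=16/t+k\delta$ for $k\ge0$. Define
$$y_k=\big(Y(s_k),\sin(\varepsilon\log s_k)\big),\qquad d_k=y_{k+1}-y_k.$$
Then $d_k\to0$, and the cluster set of $(y_k)$ is $\{0\}\times[-1,1]$. The sequence is relatively compact, so its closed convex hull $C_1$ is compact.

Let $m\ge k+2$, $s=s_{k+1}$, and $u=s_m-s\ge\delta$. By Taylor's formula, the first component of $d_k$ differs from $\delta Y'(s)$ by at most $6\delta^2s^{-1/2}$. The second components of $d_k$ and $y_m-y_{k+1}$ have absolute values at most $2\varepsilon\delta/s$ and $2\chi(u)$, respectively. Therefore (4.11) gives
$$\langle Bd_k,y_m-y_{k+1}\rangle\ge\frac{\delta\chi(u)}s\Big(\frac{3t}8-24\delta-4\varepsilon\Big)\ge c_k,\qquad c_k:=\frac{t\delta^2}{8s_{k+1}}>0.\tag{4.12}$$
In particular, $d_k\ne0$.

*Step 3 (the objective).* For positive integers $n_k$, put
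$$p_k=-\frac{Bd_k}{rn_k},\qquad a_k=\frac{\|d_k\|^2}{rn_k}.$$
Choose the $n_j$ successively so large that, for $j\ge1$,
$$\|p_j\|\operatorname{diam}C_1\le a_{j-1},\qquad a_j\le2^{-j}\min_{k<j}\frac{c_k}{rn_k}.$$
Put $b_k=\sum_{j>k}a_j$ for $k\ge-1$, so that $b_k\le c_k/(rn_k)$ for $k\ge0$. Define
$$\psi_k(x)=b_k+\langle p_k,x-y_{k+1}\rangle,\qquad\varphi=\sup_{k\ge0}\psi_k.$$
The function $\varphi$ is convex and Lipschitz on $H_1$.

We claim that $\psi_j(y_m)\le b_{m-1}$ for all $j,m\ge0$.

- Equality holds for $m=j$ and $m=j+1$.
- If $m\ge j+2$, then (4.12) gives $\psi_j(y_m)\le0$.
- If $m<j$, then $\psi_j(y_m)\le b_j+a_{j-1}\le b_{m-1}$.

By convexity, $\varphi=\psi_k$ on $[y_k,y_{k+1}]$. Thus $p_k$ is a subgradient of $\varphi$ at each point of this segment.

Divide $[y_k,y_{k+1}]$ into $n_k$ equal parts, and list all division points in order as $(x_n)$. On the $k$th segment, $B(x_{n+1}-x_n)=-rp_k$. Hence
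$$\varphi(z)-\varphi(x_{n+1})+\frac1r\langle B(x_{n+1}-x_n),z-x_{n+1}\rangle\ge0\quad\forall z\in H_1.\tag{4.13}$$
The cluster set of $(x_n)$ is again $\{0\}\times[-1,1]$.

*Step 4 (the kernel pair).* Take $H=\mathbb R\oplus H_1$ and $C=\{1\}\times C_1$, and regard $\varphi$ as a function on $C$. Let $K=\|\cdot\|^2/2$ and
$$\eta\big((1,y),(1,x)\big)=\big(-t\langle Jx,y\rangle,\ (I-tJ)(y-x)\big).$$
This mapping is continuous, skew-symmetric, and biaffine. Since $\|Jx\|\le1$ on $C_1$, (K1) holds with $\lambda=\sqrt{1+2t^2}$. Moreover,
$$\big\langle(1,x),\eta((1,y),(1,x))\big\rangle=\langle x,y-x\rangle,$$
so (K2) holds with $\sigma=\nu=1$.

For this pair, (1.2) is (4.13) with $z$ restricted to $C_1$. By uniqueness, $((1,x_n))$ is an orbit of Algorithm 3.2. ∎

**Remark 4.6.** Theorems 4.4 and 4.5 concern Algorithm 3.2. By Theorem 3.3, the first does not extend to Algorithm 3.1 with general mappings $T_k$. The constants in Theorem 4.2 are not explicit, because Lemma 4.1 uses compactness.

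We close with two consequences that do not involve $\eta$. The first removes the correcting projection from warped proximal iterations for convex minimization in $\mathbb R^d$. By (4.13), it is false in Hilbert space, even for a linear kernel arbitrarily close to $I$.

**Corollary 4.7.** *Let $G:\mathbb R^d\to\mathbb R^d$ be $\sigma$-strongly monotone and $\Lambda$-Lipschitz, and let $r>0$. Let $F$ be proper, lower semicontinuous, and convex, with a minimizer. If*
$$G(x_n)-G(x_{n+1})\in r\,\partial F(x_{n+1})\quad(n\ge0),$$
*then $(x_n)$ converges to a minimizer, and*
$$\sum_{n\ge0}\|x_{n+1}-x_n\|\le L'(d,\Lambda/\sigma)\operatorname{dist}(x_0,\operatorname{argmin}F).$$

*Proof.* As in Theorem 4.4, the values $F(x_n)$ are nonincreasing. For a minimizer $p$, the points $x_0,\dots,x_N,p$, with $u=G(x)/\sigma$, form a $0$-forward $(\Lambda/\sigma)$-chain. Apply Theorem 4.2(ii) and let $N\to\infty$. The limit is a minimizer because $\partial F$ has a closed graph. ∎

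The second consequence requires no Kurdyka–Łojasiewicz inequality, in contrast with the finite-length theorem of [15], which also covers nonconvex problems.

**Corollary 4.8.** *Split $\mathbb R^d$ into blocks, and let $F(x)=\psi(x)+\sum_i\varphi_i(x_i)$ have bounded sublevel sets. Suppose that $\psi$ is convex and $C^2$, with $\|\nabla^2_{ii}\psi\|\le L_i$, and that each $\varphi_i$ is proper, lower semicontinuous, and convex. Let $0<h_i<2/L_i$. From any point of $\operatorname{dom}F$, the cyclic iteration*
$$x_i^+=\operatorname{prox}_{h_i\varphi_i}\big(x_i-h_i\nabla_i\psi(x^+_{<i},x_{\ge i})\big)$$
*has finite length and converges to a minimizer of $F$.*

*Proof.* Put $\Delta=x^+-x$, $\sigma_0=\min_i(1/h_i-L_i/2)$, and
$$w_i=-\Delta_i/h_i-\nabla_i\psi(x^+_{<i},x_{\ge i})\in\partial\varphi_i(x_i^+),\qquad g=-\nabla\psi(x)-w.$$
The descent lemma, applied block by block, gives
$$\psi(x)-\psi(x^+)-\langle w,\Delta\rangle\ge\sigma_0\|\Delta\|^2.$$
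Hence $F(x^+)\le F(x)-\sigma_0\|\Delta\|^2$. The iterates are therefore bounded, and the steps tend to zero.

If $F(y)\le F(x^+)$, then convexity gives
$$\langle g,y-x\rangle\ge\psi(x)-\psi(x^+)-\langle w,\Delta\rangle\ge\sigma_0\|\Delta\|^2.$$
This is condition (a) of Lemma 4.3.

Let $G_a$ be $\operatorname{diag}(1/h_i)$ plus the strictly lower block-triangular part of $\nabla^2\psi(a)$. Since $\nabla^2\psi(a)\ge0$, this matrix is $\sigma_0$-strongly monotone. Boundedness and uniform continuity of $\nabla^2\psi$ on bounded sets give (b). So the length is finite. Finally, $\nabla\psi(x^+)+w\in\partial F(x^+)$ tends to zero, so the limit minimizes $F$. ∎
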